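# Subsampling for Truncated CDP via One Binomial Moment

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the subsampling theorem of Bun, Dwork, Rothblum, and Steinke for truncated concentrated differential privacy (tCDP). The binomial theorem reduces the problem to one exponential moment of a binomial random variable, which we bound using Jensen's inequality. The privacy loss is never split into a bulk and a tail. The proof covers the whole parameter range of the original statement, under weaker hypotheses and with the constant 13 reduced to 11.

## KEYWORDS

differential privacy, Rényi divergence, subsampling

## 1 INTRODUCTION

A private algorithm reveals less about any one person when it is run on a secret random sample of the data. Concentrated differential privacy cannot express this gain, because it constrains Rényi divergences of all orders, and sampling does little for the highest ones. Bun, Dwork, Rothblum, and Steinke [3] introduced tCDP, which constrains only the orders below a threshold. Their central theorem shows that the gain is then quadratic in the sampling rate.

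**The subsampling theorem.** Let $M_s$ run a mechanism $M$ on a random $s$-fraction of the dataset. Theorem 11 of [3] assumes that

$$\rho,s\in(0,0.1],\qquad \log(1/s)\ge 3\rho\,(2+\log_2(1/\rho)),\qquad \omega'\ge\frac{\log(1/s)}{2\rho}\ge3,$$

and that $M$ is $(\rho,\omega')$-tCDP. It concludes that $M_s$ is $\big(13s^2\rho,\ \log(1/s)/(4\rho)\big)$-tCDP.

**Summary of Results.** We prove a slightly stronger statement (Theorem 2). For an integer order $m\ge 2$, the proof passes through the single quantity

$$G=\mathbb E\big[e^{\rho K(K-1)}\big],\qquad K\sim\mathrm{Binomial}(m,s).\tag{1}$$

- **Reduction to $G$.** After subsampling, the divergence of order $m$ is at most $4\log G/(m-1)$. This follows by comparing two binomial expansions term by term.
- **A bound on $G$.** Jensen's inequality brings the exponent $\rho K(K-1)$ down as a factor. Since $K(K-1)$ counts ordered pairs of successes, this produces the desired $\rho s^2m(m-1)$. The remaining factor is the cost of forcing two successes, and it is bounded by a constant.

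Both lemmata hold for all $\rho$, $s$, and $m$. The restrictions on the parameters enter only in a final substitution.

**Organization.** Section 1.1 discusses earlier proofs. Section 2 recalls the definition and two standard facts. Section 3 contains the proof.

### 1.1 Relationship to Prior Proofs

Closed-form subsampling bounds have typically treated moderate and large likelihood ratios separately. Making the second contribution small is what leads to side conditions and case analysis.

- The proof sketch in the proceedings version of [3] uses two calculus lemmata to bound $(1+x)^\alpha$ by a quadratic plus a tail term. It controls the quadratic by polarization and the tail by a moment of higher order. The tail estimate uses Condition 5 of [3], which includes $(\omega'-2)se^{\rho\omega'}\le1$. At the chosen value $\omega'=\log(1/s)/(2\rho)$, this means $\omega'\le2+s^{-1/2}$. That fails at $s=\rho=0.1$, and it fails for any fixed $s$ once $\rho$ is small. The sketch therefore needs a further argument to reach the whole stated range. Our proof has no tail term and treats the whole range at once.

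- Mironov, Talwar, and Zhang [4] obtain a better constant for the Gaussian mechanism under Poisson sampling. They split an integral at a threshold and handle the tail in three cases. Steinke [5, Theorem 38] treats general mechanisms under Poisson sampling, for orders up to $\min\{\log(1/s)/(4\rho),\,1+s^{-1/4}\}$.

- Wang, Balle, and Kasiviswanathan [7, Theorem 9] treat general mechanisms and fixed-size samples. Their bound is a finite sum. Without a pure differential privacy assumption, its terms of degree three and higher do not vanish as $\rho\to0$, so it does not yield the theorem above. The sharper bounds for fixed-size samples in [1, 2] are specific to Gaussian noise.

**Sources of the ideas.** The reduction to three distributions $P,Q,R$ is that of [3]. The closest antecedent of Lemma 4 is in [7], where the divergence is expanded at an integer order and a quantity involving three distributions is bounded by four quantities involving two. We arrange this comparison so that no absolute values remain, which lets us sum the expansion back up exactly. The moment $G$ is familiar as the exact value for the subsampled Gaussian [3, Section 3.1; 4]. Lemma 5, which replaces the bulk-and-tail analysis, is the step we have not seen elsewhere. Its tools are classical: the Gibbs–Bogoliubov form of Jensen's inequality, size biasing, and the Mayer expansion of a product.

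## 2 DEFINITION AND BASIC PROPERTIES

Logarithms are natural unless a base is shown. For densities $A,B$ with respect to a common measure, the Rényi divergence of order $\alpha>1$ is

$$\mathrm D_\alpha(A\|B)=\frac1{\alpha-1}\log\int A^\alpha B^{1-\alpha}.$$

It is infinite unless $A\ll B$. Two datasets are *neighbors* if they differ in at most one entry.

**Definition 1** ([3]). *A mechanism $M:\mathcal X^n\to\mathcal Y$ is $(\rho,\omega)$-tCDP if $\mathrm D_\alpha(M(x)\|M(x'))\le\rho\alpha$ whenever $x,x'$ are neighbors and $1<\alpha<\omega$.*

We use two standard properties [6, Theorems 3 and 13].

- **Monotonicity.** $\mathrm D_\alpha(A\|B)$ is nondecreasing in $\alpha$.
- **Quasi-convexity.** For a finite probability vector $(\lambda_j)$, we have $\mathrm D_\alpha\big(\sum_j\lambda_jA_j\,\big\|\,\sum_j\lambda_jB_j\big)\le\max_j\mathrm D_\alpha(A_j\|B_j)$.

For $n<N$ and $s=n/N$, the mechanism $M_s:\mathcal X^N\to\mathcal Y$ draws $n$ entries of its input uniformly without replacement and applies $M$ to them. As is implicit in the reduction in [3], the order of the sample carries no information: either $M$ ignores it, or the entries are listed in the random order in which they were drawn.

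## 3 PRIVACY AMPLIFICATION BY SUBSAMPLING

**Theorem 2** (Privacy Amplification by Subsampling). *Let $0<\rho\le0.1$, let $s=n/N<1$, and let*

$$1<\omega\le\frac{\log(1/s)}{4\rho}.$$

*If $M:\mathcal X^n\to\mathcal Y$ is $(\rho,\omega+1)$-tCDP, then $M_s$ is $(11s^2\rho,\omega)$-tCDP.*

This contains Theorem 11 of [3]. Under the hypotheses of that theorem, $\omega=\log(1/s)/(4\rho)$ exceeds $1$, and $\omega'\ge2\omega>\omega+1$.

We begin by passing from mechanisms to distributions. Fix neighbors $x,x'\in\mathcal X^N$ that agree outside index $i$. Let $P$ and $Q$ be the laws of $M_s(x)$ and $M_s(x')$ given that $i$ is drawn. Let $R$ be their common law given that $i$ is not drawn. Then

$$M_s(x)\sim sP+(1-s)R,\qquad M_s(x')\sim sQ+(1-s)R.$$

Draw a sample that avoids $i$, and pick a uniformly random position in it. Overwrite that position with $x_i$, overwrite it with $x_i'$, or leave it alone. The three resulting datasets are pairwise neighbors, and applying $M$ to them gives the laws $P$, $Q$, and $R$. By quasi-convexity, for every integer $m$ with $2\le m<\omega+1$,

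$$\mathrm D_k(A\|B)\le\rho k\qquad\text{for all }A,B\in\{P,Q,R\}\text{ and }k\in\{2,\dots,m\}.\tag{2}$$

We use nothing else about $M$. Theorem 2 will follow by substituting its parameters into the next inequality.

**Theorem 3.** *Let $\rho>0$, let $s\in(0,1]$, and let $m\ge2$ be an integer. If distributions $P,Q,R$ satisfy (2), then*

$$\mathrm D_m\big(sP+(1-s)R\,\big\|\,sQ+(1-s)R\big)\le4s^2\rho m\cdot\exp\Big(2\rho+4\rho(m-2)\,s\,e^{2\rho(m-1)}\Big).$$

Theorem 3 is the combination of the following two lemmata, in which $G$ is the moment (1).

**Lemma 4** (Reduction to a Binomial Moment). *Under the hypotheses of Theorem 3,*

$$\mathrm D_m\big(sP+(1-s)R\,\big\|\,sQ+(1-s)R\big)\le\frac{4\log G}{m-1}.$$

*Proof.* By (2), the three distributions have the same null sets, so we may take their densities to be positive. Put $U=sQ+(1-s)R$ and $V=sP+(1-s)R$, so that $V=U+s(P-Q)$. For $d\in\mathbb R$ and $b>0$, define

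$$f(d,b)=b\Big(1+\frac{sd}b\Big)^m-b-msd=\sum_{j=2}^m\binom mj\frac{(sd)^j}{b^{j-1}}.$$

Fix a point of $\mathcal Y$, and let $a=\max\{P,Q\}$ and $b=\min\{P,Q,R\}$ there. Then $|P-Q|\le a-b$ and $U\ge b$. Comparing the sums term by term gives $f(P-Q,U)\le f(a-b,b)$.

The pair $(a,b)$ is one of $(P,Q)$, $(P,R)$, $(Q,P)$, $(Q,R)$. Each of these four pairs $(A,B)$ has $f(A-B,B)\ge0$, by Bernoulli's inequality. Summing over the four pairs, we get at every point

$$f(P-Q,U)\le\sum_{(A,B)}f(A-B,B).\tag{3}$$

The left side integrates to $\int V^mU^{1-m}-1$. For each term on the right, the binomial theorem and (2) give

$$\int f(A-B,B)=\int B\Big(1-s+s\frac AB\Big)^m-1=\mathbb E\Big[\int A^KB^{1-K}\Big]-1\le G-1,$$

where the inner integral equals $1$ for $K\in\{0,1\}$. Hence $\int V^mU^{1-m}\le1+4(G-1)\le G^4$. Taking logarithms proves the lemma. □

**Lemma 5** (The Binomial Moment). *For all $\rho>0$, $s\in(0,1]$, and integers $m\ge2$,*

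$$\log G\le s^2\rho\,m(m-1)\cdot\exp\Big(2\rho+4\rho(m-2)\,s\,e^{2\rho(m-1)}\Big).$$

*Proof.* Let $w(k)=e^{\rho k(k-1)}$, so that $w(k+1)=e^{2\rho k}w(k)$. Write $K=X_1+\dots+X_m$ with independent $\mathrm{Bernoulli}(s)$ bits, and let $T=X_1+\dots+X_{m-2}$. Apply Jensen's inequality to $u\mapsto u\log u$, and then use $K(K-1)=\sum_{i\ne j}X_iX_j$:

$$G\log G\le\rho\,\mathbb E\big[K(K-1)\,w(K)\big]=s^2\rho\,m(m-1)\,\mathbb E\big[w(T+2)\big].\tag{4}$$

It remains to compare $\mathbb E[w(T+2)]$ with $G$. With $\eta=e^{4\rho}-1$, we have

$$w(T+2)=e^{2\rho}\,w(T)\,e^{4\rho T}=e^{2\rho}\,w(T)\prod_{i=1}^{m-2}(1+\eta X_i).\tag{5}$$

Switching one of the $m-2$ bits from $0$ to $1$ multiplies $w(T)$ by at most $\gamma=e^{2\rho(m-3)}$. So for every $I\subseteq\{1,\dots,m-2\}$,

$$\mathbb E\Big[w(T)\prod_{i\in I}X_i\Big]=s^{|I|}\,\mathbb E\big[w(T)\,\big|\,X_i=1\text{ for all }i\in I\big]\le(s\gamma)^{|I|}\,\mathbb E[w(T)]\le(s\gamma)^{|I|}\,G.$$

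The last step uses $T\le K$. Expanding the product in (5) now gives

$$\mathbb E[w(T+2)]\le e^{2\rho}(1+s\eta\gamma)^{m-2}\,G\le e^{2\rho+(m-2)s\eta\gamma}\,G.$$

Finally, $\eta\gamma=(1-e^{-4\rho})\,e^{2\rho(m-1)}\le4\rho\, e^{2\rho(m-1)}$. Substitute into (4) and divide by $G$. □

*Proof of Theorem 2.* Fix $\alpha\in(1,\omega)$ and let $m=\lceil\alpha\rceil$. Then $2\le m<\omega+1$, so (2) holds. We twice use the inequality $ue^{-cu}\le1/(ce)$, valid for $u,c>0$.

Put $L=\log(1/s)$. Since $m-1<\alpha<\omega$, we have $4\rho(m-1)\le L$, and so

$$4\rho(m-1)\,s\,e^{2\rho(m-1)}\le Le^{-L/2}\le\frac2e<\frac34.$$

Put $t=m/(m-1)$, so that $m\le t\alpha$ and $m-2=(2-t)(m-1)$. Monotonicity and Theorem 3 give

$$\mathrm D_\alpha\big(M_s(x)\,\big\|\,M_s(x')\big)\le4s^2\rho\alpha\cdot t\,e^{0.2+\frac34(2-t)}\le\frac{16}3e^{0.7}\,s^2\rho\alpha<11s^2\rho\alpha.\qquad\square$$

### 3.1 The Bound for Three Distributions

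Bun et al. also state an intermediate result about distributions [3, Theorem 12], which permits larger $s$. It too follows from Theorem 3. We need only the upper inequality in their Condition 5, and we obtain the constant 12 in place of 13.

**Corollary 6.** *Let $\rho\in(0,0.1]$, $s\in(0,1]$, and $\omega'>2$ satisfy $(\omega'-2)\,s\,e^{\rho\omega'}\le1$. Suppose that $\mathrm D_\alpha(A\|B)\le\rho\alpha$ for all $A,B\in\{P,Q,R\}$ and $1<\alpha<\omega'$. Then, for $1<\alpha<\omega'/2$,*

$$\mathrm D_\alpha\big(sP+(1-s)R\,\big\|\,sQ+(1-s)R\big)\le12s^2\rho\alpha.$$

*Proof.* Let $m=\lceil\alpha\rceil$. Then $m<2\alpha<\omega'$, so (2) holds. Since $2(m-1)<\omega'$, we have

$$2(m-2)\,s\,e^{2\rho(m-1)}\le(\omega'-2)\,s\,e^{\rho\omega'}\le1.$$

By monotonicity and Theorem 3, the divergence is at most $4s^2\rho m\,e^{4\rho}\le8e^{0.4}s^2\rho\alpha<12s^2\rho\alpha$. □
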